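\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Alph{subsection}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\pf}{\medskip\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\textbf{Integral Control of Underactuated Systems\\ on Lie Groups by Weathervaning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the exact rejection of an inertial-frame bias by a system on a Lie group $G$ whose inputs are constrained in body frame. The regulated position lies in $G/H$, where $H$ is a compact group of reorientations. When the reorientations are fully actuated, we determine on every Lie group how many further velocity inputs are needed. The answer is the codimension $r$ of a generic $H$-orbit in the tangent space of $G/H$. With fewer than $r$, almost no bias can be rejected by bounded inputs. With $r$ suitably placed ones, the ordinary PI command followed by a constant affine map rejects every smooth bias whose drift at the target avoids a closed null set. This holds for large enough gains and for initial errors below the first critical level of the error function. For groups of Euclidean motions in a uniform flow, the same law converges from every initial state and for every flow, including zero. For quadratic error functions we find the sharp gain condition, and we give a PID version for second-order dynamics with linear drag. On these groups our condition on the actuators is also necessary for a constant-gain PI law to have an overshoot bound independent of the error function. One application is smooth global station keeping of a standard underactuated ship, with known parameters, in an unknown constant current.
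\end{abstract}

\section{INTRODUCTION}

Integral control was extended to Lie groups by Zhang, Sarlette and Ling \cite{ZSL} and by Maithripala and Berg \cite{MB}. For a fully actuated first-order system, the PI law of \cite{ZSL} cancels any constant bias with any positive gains. Most vehicles are not fully actuated, however. Their thrusters are fixed in the body, while wind and current are fixed in the inertial frame. The authors of \cite{ZSL} observed that the integral term then leaves the actuated subspace. They doubted that a projected version would be of practical use, and asked which underactuated systems their approach could handle. Their sequel \cite{ZLS} proves a local result for one steered vehicle and again lists the general problem as open. The nonholonomic PID controller of \cite{SBMM} keeps its integral term inside the constraint distribution.

The difficulty already appears for a unicycle in a current. To stay at a point, the vehicle must align with the current. The required heading is discontinuous at zero current, and there the linearization is not stabilizable. Known methods deal with this in three ways.
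\begin{itemize}
\item They accept an offset or a small residual error. This is the case for hand-point control \cite{LBY}, transverse functions \cite{MS} and the adaptive ship controller of \cite{PN}.
\item They assume that the vector to be aligned with does not vanish, as in thrust-direction control \cite{HHMS}.
\item They use polar coordinates, which are singular at the target. Aguiar and Pascoal \cite{AP} obtain dynamic positioning in this way, with a current observer. Pettersen and Krstic \cite{PK} show simulations in which such a feedback parks a vessel exactly, with its bow into a constant wind.
\end{itemize}

The present paper shows that the PI command of \cite{ZSL} can be kept unchanged, provided it is passed to the actuators through a suitable constant affine map. For a unicycle $\dot p=vn+b$ with heading $n=(\cos\theta,\sin\theta)$, the whole controller is
\[
F=-k_pp+\mu,\qquad \dot\mu=-k_ik_p\,p,\qquad v=n\cdot F-\kappa\ell,\qquad \dot\theta=n^\perp\cdot F/\ell ,
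\]
with $k_p,k_i,\ell>0$. It brings the vehicle to rest at $p=0$, from every initial state and for every $b$, if and only if $\kappa\ge k_i$. The backward speed offset $\kappa\ell$ is therefore essential.

We identify the algebraic structure behind this law, which we call a vane. On groups of Euclidean motions a vane gives global convergence (Theorems 2 and 3), and it is necessary for a constant-gain PI law to keep the overshoot bound of the fully actuated case (Theorem 6). On an arbitrary Lie group with fully actuated attitude, a vane gives exact rejection of generic biases at high gain (Theorem 7). It does so with the smallest number of inputs that any controller could use (Corollary 8).

Several ingredients come from earlier work. Letting a ship swing into the weather like a pendulum is the idea of Fossen and Strand \cite{FS}. The linear part of our map is hand-point inversion \cite{LBY}; it is applied to gradient laws for unicycles without bias in \cite{ZDSB}. A heading term like the one in our Lyapunov function is used for tracking a known constant velocity in \cite{ZLD}. The proofs of Theorems 2 and 3 use multipliers of Zames--Falb and Popov type \cite{ZF,LPS}.

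\section{PRELIMINARIES AND NOTATION}

\subsection{Underactuated systems with an inertial bias}

Let $G$ be a Lie group with identity $1$, and let $H$ be a compact connected subgroup. Fix an $Ad_H$-invariant scalar product on the Lie algebra, and write $\fg=\fh\oplus\fm$ with $\fm=\fh^\perp$. Subscripts $\fh$ and $\fm$ denote components. For $R\in H$, $\omega\in\fh$ and $f\in\fm$ we write $Rf=Ad_Rf$ and $\omega f=[\omega,f]$. The first action is orthogonal and the second is skew-symmetric.

The \emph{position} of a configuration $g$ is $gH\in G/H$, and the target is $o=H$. Motion along $H$ is a change of \emph{attitude}, which the task leaves free. Left translation identifies $f\in\fm$ with a tangent vector $gf$ at $gH$. The first-order system is
\begin{equation}\label{plant}
\xi:=g^{-1}\dot g=\omega+v+\beta(g),\qquad \omega\in\fd,\quad v\in W,
\end{equation}
where the subspaces $\fd\subset\fh$ and $W\subset\fm$ describe the actuators. The attitude is \emph{fully actuated} if $\fd=\fh$.

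A \emph{bias} is a smooth map $\beta:G\to\fg$ with $\beta(gR)=Ad_R^{-1}\beta(g)$ for all $R\in H$. This says that the bias does not turn with the body. Every right-invariant constant bias $\beta(g)=Ad_g^{-1}\xi_B^r$ qualifies, and so do flows that vary with position. We call $b=\beta(1)_\fm$ the \emph{drift} at the target.

An \emph{error function} is a smooth proper function $\phi:G/H\to[0,\infty)$. We write $y=-\grad^l\phi\in\fm$ for its negative gradient in body frame, so that $y(gR)=R^{-1}y(g)$.

\paragraph*{Example: motion groups} Let $H$ act orthogonally on a Euclidean space $\fm$, and let $G=H\ltimes\fm$ with $g=(R,p)$. This covers $SE(2)$, $SE(3)$ and their products. In a \emph{uniform flow} $b\in\fm$, system \eqref{plant} reads
\begin{equation}\label{flat}
\dot p=Rv+b,\qquad \dot R=R\omega .
\end{equation}

\paragraph*{Example: $SO(3)$} If $H=SO(2)$ is the group of rotations about a boresight, then $G/H$ is the sphere of pointing directions.

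\subsection{Orbits and a lower bound on actuation}

For $w\in\fm$, the orbit $O=Hw$ is a compact submanifold with tangent space $\fh w$ at $w$. The \emph{cohomogeneity} of the action is
\[
r=\min_{w\in\fm}\;(\dim\fm-\dim\fh w).
\]
It equals $1$ for $SE(n)/SO(n)$ and for spheres, and it is the rank for a symmetric space. It equals $\dim G$ when $H$ is trivial.

Let $P(\sigma)$ be the orthogonal projector onto $T_\sigma O$. The height function $\sigma\mapsto b\cdot\sigma$ on $O$ has gradient $P(\sigma)b$. We call $b$ \emph{regular} for $w$ if all critical points of this function are nondegenerate. The other vectors are the critical values of the proper map $(\sigma,n)\mapsto n$ on the normal bundle of $O$ (see \cite{PT} for height functions). By Sard's theorem they form a closed null set. If $O$ is a hypersphere of $\fm$, every $b\ne0$ is regular.

\stmt{Proposition 1} If some bounded measurable input gives $g(t)H\to o$ in \eqref{plant}, then $b\in HW$. If $\dim W<r$, the set $HW$ has measure zero in $\fm$.

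\pf The curves $g(j+\cdot)$ on $[0,1]$, $j\in\mathbb N$, are uniformly Lipschitz and stay in a compact set. Along a subsequence they converge uniformly and their inputs converge weakly-$*$. Since \eqref{plant} is affine in the inputs, the limit is a solution $R(t)$, and it lies in $H$. The $\fm$-component of \eqref{plant} gives $v+R^{-1}b=0$ almost everywhere, so $b\in HW$.

The differential of $(R,v)\mapsto Rv$ has image $R(W+\fh v)$, of dimension at most $\dim W+\dim\fm-r$. Sard's theorem gives the second claim. \eop

The same proof applies to an affine constraint $v\in v_0+W$. In particular, a vehicle of fixed speed can hold a point only against a flow of exactly that speed.

\section{A DEFINITION OF INTEGRAL CONTROL FOR UNDERACTUATED SYSTEMS}

\stmt{Definition 1} A vector $w\in\fm$ is a \emph{vane} for $(\fd,W)$ if $W^\perp\subset\fd w$, where the complement is taken in $\fm$.\medskip

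On a motion group, a vane is a point of the body that can be moved in every unactuated direction by turning alone. When $\fd=\fh$, the condition says that $W$ contains the normal space of an $H$-orbit.

Given a vane, let $\Pi$ be the orthogonal projector onto $(\fd w)^\perp\subset W$. For $f\in\fm$, let $\Omega(f)$ be the least-norm element of $\fd$ with $\Omega(f)w=f-\Pi f$. The inputs $\omega=\Omega(f)$ and $v=\Pi f$ are linear in $f$ and satisfy
\begin{equation}\label{alloc}
v+\omega w=f,\qquad v\perp\fd w .
\end{equation}
Moreover $\Omega(f)=0$ whenever $\Omega(f)w=0$, and $\Pi w=w$.

\stmt{Definition 2} The \emph{vane PI controller}, with gains $k_p,k_i>0$ and offset $\kappa$, is
\begin{equation}\label{PI}
\omega=\Omega(f),\quad v=\Pi f,\qquad f=k_py+m-\kappa w,\qquad \dot m+\xi_\fh m=k_ik_p\,y .
\end{equation}

The last equation is the transported integral of the proportional command, as defined in \cite{ZSL}. The transport is that of the canonical connection on $G/H$, given by $\nabla_t(gm)=g(\dot m+\xi_\fh m)$, which preserves the metric. It uses the actual turning rate $\xi_\fh$. In a uniform flow this is the commanded rate $\omega$, so that only $y$ has to be measured.

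The integral term $m$ ranges over all of $\fm$ and is never projected. The error $y$ is that of the true position, and not that of the point $w$ as in hand-point control. For trivial $H$, $W=\fg$ and $w=0$, we recover the PI controller of \cite{ZSL}.

\section{CONVERGENCE ON LIE GROUPS}

We first treat motion groups, where the results are global, and then examine which assumptions are necessary. The last subsection reduces an arbitrary Lie group to its motion group $H\ltimes\fm$.

\subsection{Basic results on motion groups}

Set $\sigma=Rw$, $\mu=Rm$ and $e=-k_p\nabla\phi(p)$. By \eqref{alloc}, the closed loop \eqref{flat},\eqref{PI} satisfies
\begin{equation}\label{key}
\dot p+\dot\sigma=e+\mu-\kappa\sigma+b,\qquad \dot\mu=k_ie,\qquad \dot\sigma\cdot\dot p=\dot\sigma\cdot b .
\end{equation}
The first two equations describe a fully actuated PI loop driven by $\sigma$. The third says that the cross term $\dot\sigma\cdot\dot p$ is the derivative of a bounded function, whatever $b$ is.

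\stmt{Theorem 2} Let $w$ be a vane and $k_p,k_i>0$. Assume that $\kappa=k_i$, or that $\kappa>k_i$ and $\phi$ is strongly convex. Then, for every $b\in\fm$, every solution of \eqref{flat},\eqref{PI} is bounded and satisfies $\nabla\phi(p)\to0$, $\dot p\to0$ and $\omega\to0$. For all $t\ge0$,
\begin{equation}\label{bound}
\frac{k_ik_p}{\kappa}\,\phi(p(t))\le k_p\phi(p(0))+\frac{|\mu(0)-\kappa\sigma(0)+b|^2}{2\kappa}+2|b||w| .
\end{equation}
If $p=0$ is the unique zero of $\phi$, the set of states where $p=0$, $\mu=\kappa\sigma-b$ and $\sigma$ minimizes $b\cdot\sigma$ on $O$ is Lyapunov stable.

\pf Put $\psi=k_p\phi$, $\delta=\kappa-k_i\ge0$ and $\zeta=\mu-\kappa\sigma+b$. From \eqref{key},
\[
\dot\sigma=-\nabla\psi+\zeta-\dot p,\qquad \dot\zeta=\kappa(\dot p-\zeta)+\delta\nabla\psi .
\]
For the analysis only, introduce the filter $\dot\eta=\kappa(\nabla\psi(p)-\eta)$ with $\eta(0)=0$. Then $a=\zeta-(\delta/\kappa)\eta$ satisfies $\dot a=\kappa(\dot p-a)$. The last equation of \eqref{key} gives
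\[
\frac{d}{dt}(b\cdot\sigma)=\dot p\cdot(-\nabla\psi+\zeta-\dot p)
=-\dot\psi-|\dot p-a|^2-\frac{d}{dt}\frac{|a|^2}{2\kappa}+\frac{\delta}{\kappa}\,\dot p\cdot\eta .
\]
If $\delta>0$, let $\psi^*$ be the convex conjugate of $\psi$. It is smooth, and $\nabla\psi^*$ is the inverse of $\nabla\psi$. Define
\begin{equation}\label{V}
V=b\cdot\sigma+\frac{k_i}{\kappa}\psi(p)+\frac{|a|^2}{2\kappa}+\frac{\delta}{\kappa}\big(\psi(p)+\psi^*(\eta)-p\cdot\eta\big),
\end{equation}
omitting the last term if $\delta=0$. The previous identity becomes
\[
\dot V=-|\dot p-a|^2-\delta\,\big(p-\nabla\psi^*(\eta)\big)\cdot\big(\nabla\psi(p)-\eta\big)\le-|\dot p-a|^2 ,
\]
where the inequality follows from the monotonicity of $\nabla\psi$ when $\delta>0$.

The bracket in \eqref{V} is nonnegative by Fenchel's inequality, and $\psi^*(0)\le0$. Hence $V(t)\le V(0)$ gives \eqref{bound} and shows that $p$ and $a$ are bounded. Then $\eta$, $\zeta$ and $\mu$ are bounded too.

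We now apply LaSalle's principle. On a bounded complete orbit with $\dot V=0$ we have $\dot p=a$ and $\dot a=0$, so $\dot p=0$. Thus $e$ is constant, and it vanishes because $\mu$ is bounded. Then $\dot\zeta=-\kappa\zeta$ forces $\zeta=0$. Hence $\dot\sigma=0$ and $\omega=0$. The orbit is therefore an equilibrium with $\nabla\phi=0$.

Finally, $V(0)$ is close to $\min_O b\cdot\sigma$ near the set in the last claim. So $\psi(p)$, $|a|$ and $b\cdot\sigma-\min_O b\cdot\sigma$ stay small. Then $\nabla\psi(p)$, $\eta$ and $\zeta$ stay small as well. \eop

For $\kappa=k_i$, the function \eqref{V} is
\begin{equation}\label{V0}
V=k_p\phi+\frac{|\mu-k_i\sigma+b|^2}{2k_i}+b\cdot\sigma .
\end{equation}
This is the Lyapunov function of \cite{ZSL}, with a shifted integral term, plus the potential energy of a weathervane in the flow. An additional body-frame bias $cw$ on $v$ only replaces $\kappa$ by $\kappa-c$. For strongly convex $\phi$ it is therefore also rejected, as long as $\kappa-c\ge k_i$.

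We turn to the second-order system with $\fd=\fh$, thrust $v\in W$, commanded angular acceleration, and linear drag $d$:
\begin{equation}\label{second}
\ddot p=-d\dot p+Rv+b,\qquad \dot R=R\omega .
\end{equation}
Here $b$ collects a constant force and the drag due to a uniform current. Take $\phi=|p|^2/2$, and let $\omega_w$ be the orthogonal projection of $\omega$ onto $\{\alpha\in\fh:\alpha w=0\}$. The \emph{vane PID controller} is
\begin{equation}\label{PID}
\begin{gathered}
v=\Pi f,\qquad \dot\omega=\Omega(f)-\omega_w,\qquad \dot m+\omega m=k_ik_p\,y,\\
f=k_py-k_dR^{-1}\dot p+m-\kappa_0w-\kappa_1\omega w-\omega(\omega w).
\end{gathered}
\end{equation}

\stmt{Theorem 3} Let $\fd=\fh$ and let $w$ be a vane. Take $k_p>0$, $\kappa_1>k_d\ge0$ and $0<k_i<d_0$. For all sufficiently large $\kappa_0$ the following holds. For every $d\ge d_0$ and every $b\in\fm$, every solution of \eqref{second},\eqref{PID} is bounded, and $p,\dot p,\ddot p,\omega\to0$.

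\pf Write $\partial=d/dt$ and
\[
\Delta(s)=s^3+(d+k_d)s^2+k_ps+k_pk_i,\qquad \Theta(s)=s^2+\kappa_1s+\kappa_0 .
\]
The polynomial $\Delta$ is Hurwitz because $d+k_d>k_i$. Since $\ddot\sigma=R(\dot\omega w+\omega(\omega w))$, the controller gives $Rv+\Theta(\partial)\sigma=-k_pp-k_d\dot p+\mu$ and $Rv\perp\dot\sigma$. Therefore
\begin{equation}\label{key2}
\Delta(\partial)p=-\Theta(\partial)\dot\sigma,\qquad \dot\sigma\cdot(\ddot p+d\dot p)=\dot\sigma\cdot b .
\end{equation}

We work on the maximal interval of existence. Let $\chi$ solve $\Delta(\partial)\chi=\sigma$ with zero initial data. As $\sigma$ is bounded, so are $\chi,\dot\chi,\ddot\chi$ and $\chi^{(3)}$. By \eqref{key2},
\begin{equation}\label{pchi}
p=-\Theta(\partial)\dot\chi+\rho,\qquad \Delta(\partial)\rho=0,
\end{equation}
so $\rho$ and its derivatives decay exponentially. The second equation of \eqref{key2} becomes
\begin{equation}\label{popov}
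\Delta(\partial)\dot\chi\cdot(\partial^2+d\partial)\Theta(\partial)\dot\chi=\dot\sigma\cdot(\ddot\rho+d\dot\rho-b).
\end{equation}
One integration by parts shows that the right side has a bounded primitive.

Integrating each product by parts, we write the left side as
\[
c_3|\chi^{(4)}|^2+c_2|\chi^{(3)}|^2+c_1|\ddot\chi|^2+\dot\Psi .
\]
Here $\Psi$ is a quadratic form in $\dot\chi,\dots,\chi^{(4)}$, equal to $\frac12|\chi^{(4)}|^2$ plus terms at most linear in $\chi^{(4)}$. The number $c_j$ is the coefficient of $\nu^{2j}$ in the real part of $(s^2+ds)\Theta(s)\Delta(-s)$ at $s=i\nu$:
\begin{equation}\label{cs}
\begin{aligned}
c_3&=\kappa_1-k_d,\\
c_2&=k_pk_i+\kappa_0k_d+\kappa_1d(d+k_d)-(d+\kappa_1)k_p,\\
c_1&=k_p\big(\kappa_0(d-k_i)-\kappa_1k_id\big).
\end{aligned}
\end{equation}
We have $c_3>0$ and $c_2\ge-\kappa_1k_p-k_p^2/(4\kappa_1)$. Also $c_1\to\infty$ as $\kappa_0\to\infty$, uniformly in $d\ge d_0$. Choose $\kappa_0$ so large that $c_1>0$ and $c_2+\sqrt{c_1c_3}\ge0$ for all these $d$. The identity
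\[
c_3|\chi^{(4)}|^2+\tfrac{c_1}{4}|\ddot\chi|^2
=\big|\sqrt{c_3}\,\chi^{(4)}+\tfrac12\sqrt{c_1}\,\ddot\chi\big|^2
+\sqrt{c_1c_3}\,\big(|\chi^{(3)}|^2-\partial(\ddot\chi\cdot\chi^{(3)})\big)
\]
and integration of \eqref{popov} now give, for a constant $C$ independent of $t$,
\[
\tfrac14|\chi^{(4)}(t)|^2+\tfrac34c_1\int_0^t|\ddot\chi|^2\le C .
\]

Thus $\dot\sigma$, $p$ and $\dot p$ are bounded. So is $\mu$, as we see by integrating \eqref{pchi}. The least-norm property of $\Omega$ gives $\dot\omega_w=-\omega_w$, and $\omega-\omega_w$ is a linear function of $\omega w=R^{-1}\dot\sigma$. The whole state is therefore bounded, the solution is global, and all derivatives of $\sigma$ and $\chi$ are bounded.

By Barbalat's lemma, $\ddot\chi$ and all its derivatives tend to zero. Since $\chi$ is bounded and $\ddot\chi\to0$, also $\dot\chi\to0$. The claim follows from \eqref{pchi} and $\dot\sigma=\Delta(\partial)\dot\chi$. \eop

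\subsection{Necessity of the conditions}

When $\fd=\fh$ we have $R\Pi R^{-1}=I-P(\sigma)$. For $\phi=\frac12p\cdot Qp$ with $Q$ positive definite, the PI loop then reduces to a system on $\fm\times\fm\times O$:
\begin{equation}\label{red}
\dot p=(I-P(\sigma))F+b,\qquad \dot\mu=-k_ik_pQp,\qquad \dot\sigma=P(\sigma)F,
\end{equation}
where $F=-k_pQp+\mu-\kappa\sigma$. Its equilibria are the points with $p=0$, $P(\sigma)b=0$ and $\mu=\kappa\sigma-b$. For regular $b$ there are finitely many.

Let $S$ be the Hessian of $b\cdot\sigma$ on $T_\sigma O$ at an equilibrium. Denoting variations by tildes, with $\tilde\sigma\in T_\sigma O$, the linearization is
\begin{equation}\label{lin}
\dot{\tilde p}+\dot{\tilde\sigma}=-k_pQ\tilde p+\tilde\mu-\kappa\tilde\sigma,\qquad
\dot{\tilde\mu}=-k_ik_pQ\tilde p,\qquad P\dot{\tilde p}=S\tilde\sigma .
\end{equation}

\stmt{Lemma 4} If $\kappa=k_i$ and $b$ is regular, every equilibrium of \eqref{red} is hyperbolic.

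\pf Put $\tilde a=\tilde\mu-k_i\tilde\sigma$, so that $\dot{\tilde a}=k_i(\dot{\tilde p}-\tilde a)$. Along \eqref{lin},
\[
\frac{d}{dt}\Big(\frac{k_p}{2}\tilde p\cdot Q\tilde p+\frac{|\tilde a|^2}{2k_i}+\frac12\tilde\sigma\cdot S\tilde\sigma\Big)=-|\dot{\tilde p}-\tilde a|^2 .
\]
A constant or periodic solution therefore has $\dot{\tilde p}=\tilde a$ constant, hence zero. Since $\tilde\mu$ is bounded, $\tilde p=0$. Since $S$ is invertible, $\tilde\sigma=0$, and then $\tilde\mu=0$. So no eigenvalue lies on the imaginary axis. \eop

\stmt{Proposition 5 (sharp gains)} Let $\fd=\fh$, $\fh w\ne0$ and $\phi=|p|^2/2$. Consider either the PI loop with $\kappa<k_i$, or the PID loop with $k_i\ge d\ge0$ and any $\kappa_0,\kappa_1>0$. For every sufficiently small regular $b$, all equilibria are exponentially unstable, and almost no solution has the convergence property of Theorem 2 or Theorem 3, respectively.

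\pf Let $\lambda$ be an eigenvalue of $S$. It is nonzero and of order $|b|$. Variations along the corresponding eigenvector form an invariant subspace of \eqref{lin}, with characteristic polynomial
\[
s^3+(\kappa+\lambda)s^2+\lambda k_ps+\lambda k_pk_i .
\]
The PID loop reduces likewise to the variables $(p,\dot p,\mu,\sigma,\dot\sigma)$. Its constraint $P(\sigma)(\ddot p+d\dot p-b)=0$ linearizes to $P(\ddot{\tilde p}+d\dot{\tilde p})=S\tilde\sigma$. With \eqref{key2}, this gives the polynomial $s^2(s+d)\Theta(s)+\lambda\Delta(s)$.

If $\lambda<0$, both polynomials are negative at $0$ and so have a positive root. Let $\lambda>0$. By the Hurwitz criterion and continuity, a real monic polynomial $\sum a_js^j$ with no root in the open right half-plane has $a_1a_2-a_0a_3\ge0$. For our two polynomials this quantity is
\[
\lambda k_p(\kappa+\lambda-k_i)\qquad\text{and}\qquad \lambda\big(c_1+\lambda k_p(d+k_d-k_i)\big).
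\]
In the second case $c_1<0$ by \eqref{cs}. Both quantities are thus negative for small $\lambda$.

A solution with the stated convergence property tends, in reduced variables, to one of the finitely many equilibria. It then eventually lies in a local center-stable manifold of positive codimension. Such solutions form a null set. \eop

Thus the integral rate of \eqref{PID} must be smaller than the physical drag, and derivative action cannot replace that drag.

Next we show that the vane itself is needed. A \emph{constant-gain PI law} for \eqref{flat} is any controller
\begin{equation}\label{general}
\omega=\omega_0+Ay+Bm\in\fd,\qquad v=v_0+A'y+B'm\in W,\qquad \dot m+\omega m=y,
\end{equation}
with constant vectors $\omega_0,v_0$ and linear maps $A,B,A',B'$. We say that it has \emph{bounded overshoot} if there is a number $L$ with the following property. For every error function $\phi$ and every $|b|\le1$, a solution with $R(0)=1$, $m(0)=0$ and $\phi(p(0))\le1$ satisfies $\phi(p(t))\le L$ at all later times. The Lyapunov function of \cite{ZSL} gives this property under full actuation.

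\stmt{Theorem 6} On a motion group, a constant-gain PI law with bounded overshoot exists if and only if $(\fd,W)$ has a vane.

\pf If there is a vane, \eqref{PI} with $\kappa=k_i$ has the form \eqref{general} after rescaling $m$, and \eqref{bound} applies.

Assume that there is no vane. If $\dim\fm\le2$, then $W\ne\fm$, and either $W=0$ or $\fd$ acts trivially. In both cases a flow $b\perp W$ makes $p$ unbounded for $\phi=|p|^2$. So let $\dim\fm\ge3$, and fix a law \eqref{general}.

Let $\Gamma$ be the group of motions $x\mapsto Rx+\mu$ generated by the elements $\exp(Ay,y)$ with $y\in W^\perp$. Suppose that the $\Gamma$-orbit of $0$ is bounded. Its circumcenter $-w$ is then fixed by $\Gamma$, so $(Ay)w=y$ for all $y\in W^\perp$, and $w$ is a vane. The orbit is therefore unbounded.

Given $\ell>0$, we can thus steer the system
\begin{equation}\label{probe}
\dot R=R\,(Ay),\qquad \dot\mu=Ry,\qquad y(t)\in W^\perp,
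\end{equation}
from the identity until $|\mu|$ first equals $\ell$. Reverse this path and left-translate it so that it starts at the identity again. We obtain a solution of \eqref{probe} and a unit vector $n$ such that $n\cdot\mu\le0$ throughout and $n\cdot\mu=-\ell$ at the end. After reparametrization, its input $y(t)$ is smooth and compactly supported in $(0,1)$.

Now feed the signal $\varepsilon^{-1}y(t/\varepsilon)$, $0\le t\le\varepsilon$, to \eqref{general} in open loop, and put $\mu=Rm$. In the time $t/\varepsilon$, the terms $\omega_0+Bm$ are $O(\varepsilon)$. Hence $(R,\mu)$ follows the above path as closely as we wish. Fix a small $\varepsilon$. For all $b$ near $n/2$, the function $h(t)=1-b\cdot\mu(t)$ is then positive, with $h(0)=1$ and $h(\varepsilon)\ge\ell/2$.

The signal $u=Rv$ does not depend on $b$, and $p(t)=bt+\int_0^tu$. This arc is embedded unless
\[
-b=\int_0^1u\big(t_1+\theta(t_2-t_1)\big)\,d\theta
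\]
for some $t_1,t_2\in[0,\varepsilon]$. These values form a smooth image of a square, which is null because $\dim\fm\ge3$. Choose $b$ near $n/2$ outside this set.

Since $\dot\mu\perp Rv$, we have $\dot h=-\dot\mu\cdot\dot p$. The values $\phi(p(t))=h(t)$ and the gradients $\nabla\phi(p(t))=-\dot\mu(t)$ are therefore compatible. Extend the arc slightly, and set $\phi(p(t)+x)=h(t)-\dot\mu(t)\cdot x$ for small normal vectors $x$. Patching this with $1+|p|^2$ by a cutoff gives an error function. By uniqueness, our open-loop trajectory is the closed-loop solution for this $\phi$ and this $b$. As $\ell$ is arbitrary, no bound $L$ exists. \eop

\subsection{Extension to arbitrary Lie groups}

We now allow any $G$ and any bias. Assume that $\phi(o)=0$, that the Hessian $Q$ of $\phi$ at $o$ is positive definite, and that $o$ is the only critical point in $\{\phi<\phi_c\}$. Given a vane $w$ and $k_p,k_i>0$, we use controller \eqref{PI} with the parameters
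\begin{equation}\label{scale}
(w,k_p,k_i,\kappa)\quad\text{replaced by}\quad(\varepsilon w,\;k_p/\varepsilon,\;k_i/\varepsilon,\;k_i/\varepsilon).
\end{equation}

\stmt{Theorem 7} Let $G$ be any Lie group, let $\fd=\fh$, and let $w$ be a vane. Let $\mathcal B$ be a family of biases, bounded in $C^1$ on compact sets, whose drifts lie in a compact set of regular vectors. For each $\phi_0<\phi_c$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\beta\in\mathcal B$, every solution of \eqref{plant},\eqref{PI},\eqref{scale} with $\phi(g(0)H)\le\phi_0$ and $m(0)=0$ is bounded, and $g(t)H\to o$ exponentially. The initial attitude is arbitrary.

\pf We first show that the position enters an $O(\varepsilon)$ neighborhood of the target. We then magnify that neighborhood and compare the dynamics with \eqref{red}.

Let a prime denote differentiation with respect to $s=t/\varepsilon$. With $\Omega$ and $\Pi$ associated with the unscaled $w$, the closed loop is
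\begin{equation}\label{fast}
g^{-1}g'=\Omega(f)+\varepsilon\Pi f+\varepsilon\beta(g),\qquad
m'+(g^{-1}g')_\fh\,m=\frac{k_ik_p}{\varepsilon}y,
\end{equation}
where $f=k_py/\varepsilon+m-k_iw$. All estimates below are uniform over $\mathcal B$.

\emph{Step 1: approach.} Put $\hat g=g\exp(\varepsilon w)$, $\hat m=\varepsilon m$ and $\hat f=\varepsilon f$. For $(\hat g,\hat m)$ in a compact set, expanding $Ad_{\exp(-\varepsilon w)}$ and using \eqref{alloc} gives
\[
\hat g^{-1}\hat g'=\varepsilon^{-1}\Omega(\hat f)+\Omega(\hat f)w+\Pi\hat f+O(\varepsilon)
=\varepsilon^{-1}\Omega(\hat f)+\hat f+O(\varepsilon).
\]
In particular $(\hat g^{-1}\hat g')_\fh=(g^{-1}g')_\fh+O(\varepsilon)$. Also $y(g)=y(\hat g)+O(\varepsilon)$. The position $q=\hat gH$ and the tangent vector $z=\hat g\hat m$ therefore satisfy
\begin{equation}\label{macro}
q'=-k_p\grad\phi(q)+z+O(\varepsilon),\qquad \nabla_sz=-k_ik_p\grad\phi(q)+O(\varepsilon).
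\end{equation}

Let $E=k_p\phi(q)+|z|^2/(2k_i)$ and fix $c\in(k_p\phi_0,k_p\phi_c)$. On the compact set $\{E\le c\}$, the function $E$ is comparable to $|\grad\phi|^2+|z|^2$. Hence $E_\theta=E-\theta\,\grad\phi\cdot z$ equals $(1+O(\theta))E$ there. Without the $O(\varepsilon)$ terms,
\[
E_\theta'=-(k_p^2-\theta k_ik_p)|\grad\phi|^2-\theta\,z\cdot\nabla_{z-k_p\grad\phi}\grad\phi .
\]
For $q$ near $o$, the form $z\cdot\nabla_z\grad\phi$ is positive definite. For $q$ away from $o$, $|\grad\phi|$ is bounded below. So for a fixed small $\theta>0$, the full system \eqref{macro} satisfies
\[
E_\theta'\le-\gamma E_\theta+C\varepsilon\sqrt{E_\theta}\qquad\text{on }\{E\le c\},
\]
with $\gamma>0$ and $C$ independent of $\varepsilon$.

Initially $E\le k_p\phi_0+O(\varepsilon)$. For small $\theta$ and $\varepsilon$, the solution therefore never reaches $E=c$, and eventually $E=O(\varepsilon^2)$. Thus it is bounded, and for all large $s$
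\begin{equation}\label{ult}
\operatorname{dist}(gH,o)\le C'\varepsilon,\qquad |m|\le C',
\end{equation}
with $C'$ independent of $\varepsilon$.

\emph{Step 2: magnification.} Near $H$, write $g=\exp(\varepsilon p)R$ with $p\in\fm$ and $R\in H$. Put $\mu=Rm$, $\sigma=Rw$ and
\[
e_\varepsilon(p)=\frac{k_p}{\varepsilon}\,y(\exp\varepsilon p),\qquad F=Rf=e_\varepsilon+\mu-k_i\sigma .
\]
We have $g^{-1}g'=R^{-1}R'+\varepsilon Ad_R^{-1}Jp'$, where $J=\sum_{j\ge0}(-\varepsilon\,ad_p)^j/(j+1)!$. Apply $Ad_R$ to \eqref{fast} and use the equivariance of $\beta$ and $y$. This gives
\begin{equation}\label{micro}
\begin{aligned}
(Jp')_\fm&=(I-P(\sigma))F+\beta(\exp\varepsilon p)_\fm,\\
\sigma'&=P(\sigma)F+\varepsilon\big(\beta(\exp\varepsilon p)-Jp'\big)_\fh\,\sigma,\\
\mu'&=k_ie_\varepsilon(p)-\varepsilon(Jp')_\fh\,\mu .
\end{aligned}
\end{equation}
This is an autonomous system in $(p,\mu,\sigma)$. On compact sets it is $O(\varepsilon)$-close in $C^1$ to \eqref{red} with $\kappa=k_i$. By \eqref{ult}, our solutions eventually stay in a compact set $\mathcal C$ that does not depend on $\varepsilon$.

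At an equilibrium of \eqref{micro} in $\mathcal C$, the last equation gives $e_\varepsilon(p)=0$, hence $p=0$ exactly. It remains to prove convergence to a hyperbolic equilibrium, which is then automatically exponential.

\emph{Step 3: convergence.} This is an instance of the persistence of gradient-like dynamics \cite{CL}, and we give a direct argument. Suppose that convergence fails for sequences $\varepsilon_j\to0$ and $\beta_j\in\mathcal B$, with solutions $x_j$ whose limit sets are $\Lambda_j\subset\mathcal C$. Along a subsequence, the drifts converge to a regular $b$, and the sets $\Lambda_j$ converge in Hausdorff distance to a set $\Lambda$. This set is compact, connected and invariant for \eqref{red}.

We claim that the function $V$ in \eqref{V0} is constant on $\Lambda$. Otherwise choose $\min_\Lambda V<V_1<V_2<\max_\Lambda V$, where $V_1$ is not the value of $V$ at any of the finitely many equilibria. By Theorem 2, every orbit of \eqref{red} that starts in $\mathcal C\cap\{V=V_1\}$ stays in $\{V\le V_1\}$ and enters $\{V<V_1\}$. By compactness, all of them have entered it by a common time $T$.

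For large $j$, an orbit of \eqref{micro} that starts in $\mathcal C\cap\{V=V_1\}$ therefore has $V<V_2$ on $[0,T]$ and $V<V_1$ at time $T$. So an orbit that stays in $\mathcal C$ cannot climb from $V_1$ to $V_2$. But $x_j$ does so infinitely often, because $\Lambda_j$ meets both $\{V<V_1\}$ and $\{V>V_2\}$. This proves the claim.

By the LaSalle argument in Theorem 2, $\Lambda$ consists of equilibria. Being connected, it is a single one, which is hyperbolic by Lemma 4. A hyperbolic equilibrium has a neighborhood in which every $C^1$-close vector field has exactly one complete orbit, again a hyperbolic equilibrium. Hence $\Lambda_j$ is such an equilibrium for large $j$, a contradiction. \eop

\stmt{Corollary 8 (minimal actuation)} Let $G$ be any Lie group, and let the attitude be fully actuated. If $\dim W<r$, then for almost every right-invariant constant bias no bounded input achieves $gH\to o$. There is a subspace $W$ of dimension $r$ for which the vane PI controller rejects, in the sense of Theorem 7, every right-invariant constant bias outside a closed null subset of $\fg$.

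\pf The drift of $\xi_B^r$ is its $\fm$-component, so the first claim is Proposition 1. For the second, take $w$ on an orbit of maximal dimension and $W=(\fh w)^\perp$. \eop

Step 1 does not use regularity, so the remaining biases leave an error of order $\varepsilon$ at most. On a general group, some biases must be excluded from any smooth stabilization result. Take the similarities $x\mapsto e^aRx+p$ of $\mathbb R^n$, $n\ge2$, with $H=SO(n)$. Let $W$ be spanned by the dilation and one translation, so that a vane exists. The right-invariant dilation bias gives $\dot p=e^aRv+p$. At any equilibrium on the target $v=0$, and the lateral components of $p$ are unstable and uncontrollable in the linearization. No smooth controller makes such an equilibrium stable.

\section{APPLICATION EXAMPLES}

\subsection{Pointing control of a satellite}

Let $G=SO(3)$, with boresight $e_3$ and $\phi=1-e_3\cdot ge_3$, so that $\phi_c=2$. Suppose that only the angular velocities about $e_3$ and $e_1$ are commanded. At each instant, the inputs can then move the boresight in one direction only. The vector $w=e_1$ is a vane. Theorem 7 gives exact pointing despite any constant inertial rate bias that is not parallel to the target direction. For large gains, this holds from all attitudes whose boresight lies outside a given neighborhood of the opposite direction.

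\subsection{Rigid bodies and formations}

On $SE(2)$, every vehicle that can turn and has one translation input has a vane. On $SE(3)$, controllability of \eqref{flat} requires $\dim\fd\ge2$ and $W\ne0$. There are three cases.
\begin{itemize}
\item If $\dim W=3$, then $w=0$ is a vane.
\item If $W^\perp$ is spanned by $n$, choose a unit vector $\alpha\in\fd$ orthogonal to $n$. Then $w=n\times\alpha$ is a vane.
\item If $\dim W=1$, a vane must span $W$. It exists exactly when $\fd+W=\mathbb R^3$.
\end{itemize}
Theorem 2 therefore covers all controllable vehicles of the form \eqref{flat} on $SE(2)$ and $SE(3)$, with one exception. The exception is the bank-to-turn vehicle, with surge, roll and pitch inputs. By Theorem 6 it has no constant-gain PI law with bounded overshoot.

Now take $N$ vehicles with vanes, each in its own unknown uniform flow $b_j$. Let $\phi\ge0$ be any smooth proper function of their relative positions. Each vehicle runs \eqref{PI} with $\kappa=k_i$, using only its own component of $\nabla\phi$ in its own body frame. The proof of Theorem 2 applies on the product group, modulo common translations. On the limit set the velocities are constant, and they are equal because the relative positions are bounded. Hence $\nabla\phi$ is constant there, and so it is zero. The formation thus approaches the critical set of $\phi$ with $\dot p_j-\dot p_k\to0$. No compass or communication is needed.

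\subsection{Station keeping of a ship or underwater vehicle}

Consider, in dimension $n=2$ or $3$, the model
\begin{equation}\label{ship}
\dot p=R\nu+b,\qquad \dot R=R\omega,\qquad M\dot\nu+\omega M\nu+D\nu=\tau e_1 .
\end{equation}
Here $\nu$ is the velocity relative to the water and $\tau$ is the surge force, which may have either sign. The matrices $M=\operatorname{diag}(m_1,\dots,m_n)$ and $D=\operatorname{diag}(d_1,d_2,\dots,d_2)$ are positive definite. We assume that the parameters are known, that $p,R,\nu,\omega$ are measured, and that the torques allow $\dot\omega$ to be assigned. For $n=2$ this is the usual underactuated ship \cite{LPN}, placed in an unknown current $b$.

Put $d=d_2/m_1$. Introduce a new input $v=v_1e_1$, a filter state $u$ and a computable output $x$ by
\begin{equation}\label{shipc}
\tau=(d_1-d_2)\nu_1+m_1v_1,\qquad \dot u=-du+Rv,\qquad x=p+\frac{RM\nu-m_1u}{d_2}.
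\end{equation}

\stmt{Corollary 9} Apply \eqref{PID} with $x$ in place of $p$, with $w=\ell e_1\ne0$, $k_d=0$, and gains as in Theorem 3 for $d_0=d$. For every $b\in\mathbb R^n$ and every initial state, the solution of \eqref{ship},\eqref{shipc} is bounded, and $p,\dot p,\omega\to0$.

\pf We have $\frac{d}{dt}(RM\nu)=m_1Rv-d_2R\nu$. Hence $\dot x=u+b$ and $\ddot x=-d\dot x+Rv+db$. By Theorem 3 this subsystem is bounded, and $x,\dot x,\ddot x,\omega\to0$.

The vector $z=RM\nu-m_1u$ satisfies $\dot z=d_2(u-R\nu)$. Using $du=Rv-\ddot x$ and $(I-m_1M^{-1})v=0$, we get
\[
\dot z=-d_2RM^{-1}R^{-1}z-m_1R(I-m_1M^{-1})R^{-1}\ddot x .
\]
The matrix $RM^{-1}R^{-1}$ is uniformly positive definite and the last term tends to zero. So $z,\dot z\to0$, and $p=x-z/d_2$ gives the claim. \eop

This controller is smooth and time-invariant. It needs neither an upper nor a lower bound on the current.

\section{CONCLUSIONS}

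Integral control can reject an inertial bias exactly without full actuation, provided that the task leaves the attitude free. With fully actuated attitude, the cohomogeneity of the isotropy action is the number of further inputs needed for generic biases, on every Lie group. An ordinary PI command with a constant allocation attains this number. On motion groups in a uniform flow, convergence is global for every flow, and the vane condition describes exactly when a constant-gain PI law has bounded overshoot.

Several questions remain. On general groups we have used high gains, which depend on the family of biases and on the initial error. We give no convergence rate for non-regular flows. Theorem 6 concerns constant gains, so a subspace that meets every orbit but has no vane might still admit a nonlinear law. Finally, fixed-speed vehicles cannot hold a point against a generic flow, and a corresponding theory for them would have to use paths as targets.

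\end{document}
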